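# Optimal Learners for Realizable Regression: Every Class and Every Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Attias, Hanneke, Kalavasis, Karbasi and Velegkas characterized PAC learnability in realizable regression by a scaled one-inclusion graph dimension. Their bounds for the cut-off loss use two different scales, and their bound for the absolute loss can be polynomially suboptimal. We determine both quantities up to universal constants for every hypothesis class, using weighted matchings in the one-inclusion graph. For instance, if their dimension is $\Theta(\gamma^{-p})$ with $p>1$, the optimal absolute risk is $\Theta(n^{-1/p})$, whereas their theorem gives $\widetilde O(n^{-1/(p+1)})$.

We then study learners that are not told the loss. One such learner attains the minimax rate for every $\ell_q$ loss, and comes within a factor $O(\log^* n)$ of it for every concave loss. The factor $\log^* n$ is unavoidable.

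## 1 Introduction

In regression without noise, one real label can carry unlimited information about the target. The dimensions that govern noisy regression therefore do not govern the realizable case [6, 19]. Attias et al. [4] identified the classes that are learnable in this case. This paper concerns the quantitative question that remains:

> *What is the optimal risk of a given class, and can one learner attain it for all losses?*

Fix a nonempty class $\mathcal H\subseteq[0,1]^{\mathcal X}$. A **loss** is a nondecreasing, left-continuous function $\psi:[0,1]\to[0,\infty)$ with $\psi(0)=0$. Examples are the **power losses** $t^q$ with $q>0$, including the absolute loss, and the **cut-off losses** $\mathbf 1\{t>\gamma\}$.

**Definition 1 (PAC Realizable Regression).** A learner receives $n$ i.i.d. points from an unknown distribution $\mathcal D$, labeled by an unknown $h^\star\in\mathcal H$. Its output $f$ has risk
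$$\mathrm{er}_\psi(f)=\mathbf E_{x\sim\mathcal D}\,\psi(|f(x)-h^\star(x)|).$$

- $R_\psi(n,\delta)$ is the infimum of the risks that a learner can guarantee with probability $1-\delta$ for all $\mathcal D,h^\star$.
- $\overline R_\psi(n)$ is the minimax expected risk.
- $\mathcal M(\varepsilon,\delta,\gamma)$ is the number of examples needed to guarantee $\gamma$-cut-off risk at most $\varepsilon$ with probability $1-\delta$.

**Minimax Realizable Regression.** The main PAC result of [4], their Theorem 2, uses the one-inclusion graph (OIG) dimension. It states that
$$\Omega\Big(\frac{\mathbb D^{\rm OIG}_{2\gamma}}{\varepsilon}\Big)\le \mathcal M(\varepsilon,\delta,\gamma)\le O\Big(\frac{\mathbb D^{\rm OIG}_{\gamma}}{\varepsilon}\log^2\frac{\mathbb D^{\rm OIG}_{\gamma}}{\varepsilon}+\frac{\log(1/\delta)}{\varepsilon}\Big),\tag{1}$$
and it bounds the absolute risk by
$$\inf_\gamma\Big\{\gamma+\widetilde O\Big(\frac{\mathbb D^{\rm OIG}_\gamma+\log(1/\delta)}{n}\Big)\Big\}.\tag{2}$$
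The gap in (1) can be infinite. For the class $\{0,3\gamma/2\}^{\mathbb N}$, the two dimensions are $0$ and $\infty$. The bound (2) uses only one scale and has no matching lower bound.

**Question 1.** *Can these two quantities be determined up to constants for each class?*

**Loss-Oblivious Realizable Regression.** The learner of [4] takes $\gamma$ as an input. Call a learner *loss-oblivious* if it depends only on $\mathcal H$ and the sample.

**Question 2.** *How far from minimax optimal must a loss-oblivious learner be?*

We answer both questions. Formal statements and complete proofs are in the appendices.

### 1.1 Related Work

One-inclusion prediction originates in [14] and was applied to regression in [5]. Aden-Ali et al. [1] turn leave-one-out bounds into high-probability bounds, and our Lemma 5 is their argument. Dughmi, Kalayci and York [9] extend it to metric losses. Pabbaraju [17] determined the optimal sample complexity of multiclass classification.

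Asilis et al. characterize transductive classification error by a dual quantity, the Hall complexity [2], and study compactness in [3]. Dughmi [8] asks for an analogous quantity for general losses. Our matching profile serves that purpose in realizable regression, up to constants.

The closest earlier definition is the *packed dimension* of Hanneke et al. [12], introduced for learning with several correct answers. It also packs disjoint conflicts into a list of patterns with repetitions, and it gives an upper bound with a squared logarithm, as in (1). We weight conflicts by their length and let their density vary.

Høgsgaard, Larsen and Zou [15] show that the median of three interpolators has expected cut-off risk $O(d/n)$, where $d$ is the $\gamma$-graph dimension. They note that cut-off bounds can be integrated over $\gamma$. The graph dimension, however, can be infinite for a learnable class. Omnipredictors [11] also serve many losses, but in the agnostic setting and after loss-dependent post-processing.

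Lemma 7 is a form of boosting by filtering [10, 18] with median aggregation [16]. The analysis of posterior sampling through one-inclusion graphs and information gain goes back to [13].

## 2 Minimax Rates for Realizable Regression

### 2.1 Matching Profile

**Definition 2 (Matching Profile).** A *matching system of dimension $n$* consists of:

- a sequence $S\in\mathcal X^n$, with repetitions allowed;
- a finite nonempty list $V$ of vectors from the projection $\mathcal H|_S$, with repetitions allowed;
- matchings $E_1,\dots,E_n$ on the entries of $V$, such that entries matched in $E_i$ agree outside coordinate $i$.

An edge $e=\{u,v\}\in E_i$ has length $|e|=|u_i-v_i|$. The **matching profile** is
$$\omega_\psi(n)=\sup\ \frac{2}{n|V|}\sum_{i=1}^n\sum_{e\in E_i}\psi(|e|),$$
where the supremum is over all such systems. We write $a_\gamma(n)$ for the profile of $\mathbf 1\{t>\gamma\}$.

We also use
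$$\Delta=\sup\{|h(x')-h'(x')|:\ h,h'\in\mathcal H,\ x,x'\in\mathcal X,\ h(x)=h'(x)\},\qquad \tau=\min\Big\{1,\frac{\ln(1/\delta)}n\Big\}.$$
Thus $\Delta$ is the largest uncertainty about a label that can remain after one example.

**Informal Theorem 1 (see Theorem 1).** *For every class, the minimax absolute risk is $\Theta(\omega_\psi(n)+\Delta\tau)$, where $\psi(t)=t$.*

**Proof Sketch.** If coordinate $i$ is not sampled, the endpoints of an edge in $E_i$ are indistinguishable, so one of them pays for the edge. Conversely, every prior yields a matching system whose weight bounds the loss of posterior sampling. Duality and compactness turn this into a learner.

The cut-off complexities at the individual scales do not determine the absolute risk.

**Example 1.** On $\mathcal X=\mathbb N$, let $\mathcal H_1=\prod_{x}\{0,\frac1{2x}\}$. Choose $c_k\in[0,\frac12]$ so that the pairs $\{c_k,c_k+\frac1{2k}\}$ are disjoint. Let $\mathcal H_2$ contain, for each $k$, all functions that take values in the $k$-th pair on $[k]$ and equal $c_k$ elsewhere.

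Let $n\ge2$. Matched vectors of $\mathcal H_2$ share a label, so they have the same $k$. Both classes therefore have
$$a_\gamma(n)=\min\big\{1,\ \tfrac1n\,|\{x:\tfrac1{2x}>\gamma\}|\big\}\quad\text{for all }\gamma>0.$$
Their absolute-loss profiles are $\frac1{2n}\sum_{x\le n}\frac1x$ and $\frac1{2n}$, respectively.

### 2.2 $\gamma$-Matching Dimension

**Definition 3 ($\gamma$-Matching Dimension).** Let $\mathbb D_\gamma(\varepsilon)=\sup\{n:a_\gamma(n)\ge\varepsilon\}$, with $\sup\emptyset=0$.

**Informal Theorem 2 (see Theorem 2).** *For every nontrivial class,*
$$\mathcal M(\varepsilon,\delta,\gamma)=\Theta\big(\mathbb D_{2\gamma}(\varepsilon)+\log(1/\delta)/\varepsilon\big).$$

**Proof Sketch.** After a maximal matching of $2\gamma$-separated labels is removed, one prediction is within $\gamma$ of all remaining labels. This closes the gap in scale. The resulting bounds involve $\mathbb D_{2\gamma}(8\varepsilon)$ and $\mathbb D_{2\gamma}(\varepsilon/16)$, and boosting shows that these are comparable.

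### 2.3 $\gamma$-One-Inclusion Graph Dimension

**Informal Theorem 3 (see Theorem 3).** *The infimum in (2) can be replaced by an integral over scales. If $\mathbb D^{\rm OIG}_\gamma=\Theta(\gamma^{-p})$, the minimax $\ell_q$ risk is $\Theta(n^{-q/p})$ for $q<p$ and $\widetilde\Theta(1/n)$ for $q\ge p$.*

## 3 Loss-Oblivious Learnability for Realizable Regression

**Informal Theorem 4 (see Theorem 4).** *Every class has a loss-oblivious learner that attains the minimax rate for all power losses. Over all concave losses, the worst-case price of being loss-oblivious is a factor $\Theta(\log^*n)$.*

**Proof Sketch.** For the lower bound, we arrange the scales in a rapidly branching tree. A learner that knows the loss pays for only one node of a path. An oblivious learner pays for every node.

For the upper bound, duality lets us fix a prior on pairs of a target and a loss. We predict a posterior median. Side information of entropy $b$ substantially changes only $O(b)$ of the posteriors along a sample, in expectation. We split each loss into about $\log n$ levels. The levels from $r$ to roughly $2^r$ can be handled together with affordable side information, so $O(\log^*n)$ groups of levels suffice.

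## 4 Conclusion

The matching profile determines the absolute risk and the cut-off sample complexity of every class up to universal constants. Our learners are not computationally efficient, and we have not optimized the constants. For a general loss, the two bounds of Theorem 1 differ by a factor of two in the argument of $\psi$. This costs only a constant for power and concave losses, and Theorem 2 removes it for cut-off losses. We do not remove it for arbitrary losses.

## References

1. I. Aden-Ali, Y. Cherapanamjeri, A. Shetty, N. Zhivotovskiy. Optimal PAC bounds without uniform convergence. FOCS 2023.
2. J. Asilis, S. Devic, S. Dughmi, V. Sharan, S.-H. Teng. Regularization and optimal multiclass learning. COLT 2024.
3. J. Asilis, S. Devic, S. Dughmi, V. Sharan, S.-H. Teng. Transductive learning is compact. NeurIPS 2024.
4. I. Attias, S. Hanneke, A. Kalavasis, A. Karbasi, G. Velegkas. Optimal learners for realizable regression: PAC learning and online learning. arXiv:2307.03848.
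5. P. Bartlett, P. Long. Prediction, learning, uniform convergence, and scale-sensitive dimensions. JCSS, 1998.
6. P. Bartlett, P. Long, R. Williamson. Fat-shattering and the learnability of real-valued functions. JCSS, 1996.
7. A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. JACM, 1989.
8. S. Dughmi. PAC learning is just bipartite matching (sort of). arXiv:2502.00607.
9. S. Dughmi, Y. Kalayci, G. York. Is transductive learning equivalent to PAC learning? arXiv:2405.05190.
10. Y. Freund. Boosting a weak learning algorithm by majority. Information and Computation, 1995.
11. P. Gopalan, A. Kalai, O. Reingold, V. Sharan, U. Wieder. Omnipredictors. ITCS 2022.
12. S. Hanneke, F. Mansouri, A. F. Pour, A. Shaeiri, K. Wang. PAC learning with multiple correct answers. arXiv:2611.05133.
13. D. Haussler, M. Kearns, R. Schapire. Bounds on the sample complexity of Bayesian learning using information theory and the VC dimension. Machine Learning, 1994.
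14. D. Haussler, N. Littlestone, M. Warmuth. Predicting {0,1}-functions on randomly drawn points. Information and Computation, 1994.
15. M. M. Høgsgaard, K. G. Larsen, L.-Y. Zou. The interplay between interpolation and aggregation in regression: optimal sample complexity. arXiv:2605.29819.
16. B. Kégl. Robust regression by boosting the median. COLT 2003.
17. C. Pabbaraju. The optimal sample complexity of multiclass and list learning. arXiv:2604.24749.
18. R. Schapire. The strength of weak learnability. Machine Learning, 1990.
19. H. U. Simon. Bounds on the number of examples needed for learning functions. SIAM Journal on Computing, 1997.

## A Notation and Definitions

The letters $c,C$ denote positive universal constants, and $\psi^-(t)=\psi(t/2)$. The iterated logarithm $\log^*$ is to base two. As in [4], we assume that the predictors are measurable. No such assumption is needed when $\mathcal X$ is countable. All lower bounds apply to randomized learners.

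A *line* in direction $i$ is a maximal set of vectors that agree outside coordinate $i$. If $m$ is a median of a random variable $Y$, then for every $y$ we have $|Y-y|\ge|m-y|$ with probability at least $1/2$. Hence
$$\psi(|m-y|)\le2\,\mathbf E\,\psi(|Y-y|).\tag{3}$$
By its definition, $\omega_\psi(n)$ is monotone, positively homogeneous and subadditive in $\psi$.

**Lemma 1 (Regularity).** *The profile $\omega_\psi(n)$ is nonincreasing in $n$. For $2\le n\le N$,*
$$N\omega_\psi(N)\ge(n-1)\,\omega_\psi(n),\qquad \omega_\psi(n)\le\psi(\Delta)\le n\,\omega_\psi(n).$$
*In particular, $\omega_\psi(\lfloor n/2\rfloor+1)\le3\,\omega_\psi(n)$.*

*Proof.* Deleting the coordinate whose matching has the least weight proves monotonicity. For the next claim, keep that coordinate, delete its matching, and repeat its point until the dimension is $N$.

When $n\ge2$, matched vectors share a label, so all lengths are at most $\Delta$. If $h(x)=h'(x)$, the system on $(x',x,\dots,x)$ with these two vectors and one edge has value $\psi(|h(x')-h'(x')|)/n$. Take the supremum and use left-continuity. ∎

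## B Matching Profile and Minimax Risk

**Theorem 1.** *For every class, every loss $\psi$, $n\ge2$ and $0<\delta\le1/4$,*
$$c\,\big(\omega_{\psi^-}(n)+\psi^-(\Delta)\tau\big)\le R_\psi(n,\delta)\le C\,\big(\omega_\psi(n)+\psi(\Delta)\tau\big),$$
*and $c\,\omega_{\psi^-}(n)\le\overline R_\psi(n)\le C\,\omega_\psi(n)$.*

Every concave loss, including the absolute loss, satisfies $\psi^-\ge\psi/2$. For these losses the bounds match up to universal constants. For $t^q$ they match up to a factor $O(2^q)$.

### B.1 Proof of the Lower Bound

**Lemma 2.** *Consider a learner that reads examples one at a time. Suppose that on each finitely supported realizable distribution it reads at most $m$ examples in expectation. Let $N\ge1$.*

1. *If its expected risk on each such distribution is at most $\varepsilon$, then $(1-m/N)\,\omega_{\psi^-}(N)\le2\varepsilon$.*
2. *If on each such distribution its risk is at most $\varepsilon$ with probability at least $1-\delta$, then $(1-m/N-2\delta)\,\omega_{\psi^-}(N)\le2\varepsilon$.*

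*Proof.* Fix a matching system of dimension $N$, and draw independent uniform indices $I_1,I_2,\ldots\in[N]$. For each $v\in V$, run the learner on the examples $(x_{I_t},v_{I_t})$, using the same coins in all runs. Let $f_v$ be the output and put $c(v,i)=\psi(|f_v(x_i)-v_i|)$. This run has risk $\frac1N\sum_ic(v,i)$.

Call $e=\{u,v\}\in E_i$ *hidden* if the run for $u$ never reads index $i$. In that case the two runs coincide, so $c(u,i)+c(v,i)\ge\psi^-(|e|)$. The decision to read example $t$ is independent of $I_t$. Thus $e$ is hidden with probability at least $1-m/N$.

Each pair $(v,i)$ belongs to at most one edge, so
$$\sum_{e\text{ hidden}}\psi^-(|e|)\le N\sum_{v}\mathrm{er}_\psi(f_v).$$
Taking expectations proves the first claim.

For the second, sum only over hidden edges whose two runs both have risk at most $\varepsilon$. This sum never exceeds $\varepsilon N|V|$. Each edge is included with probability at least $1-m/N-2\delta$. ∎

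Take $m=n$ and $N=4n$. Lemma 1 gives $\omega_{\psi^-}(4n)\ge\omega_{\psi^-}(n)/8$, so both minimax risks are at least $\omega_{\psi^-}(n)/64$.

The confidence term follows from the two-point argument of [7]. Suppose $h(x)=h'(x)$ and $g=|h(x')-h'(x')|>0$. Put mass $\tau/8$ on $x'$ and the rest on $x$. The sample misses $x'$ with probability at least $e^{-n\tau/4}\ge\delta^{1/4}>2\delta$. For one of the two targets, the risk is therefore at least $\tau\psi^-(g)/8$ with probability greater than $\delta$. Taking the supremum over $g$,
$$R_\psi(n,\delta)\ge\tau\,\psi^-(\Delta)/8.\tag{4}$$

### B.2 Proof of the Upper Bound

A *rule* for $S\in\mathcal X^n$ assigns a distribution of predictions in $[0,1]$ to each direction and each line of $\mathcal H|_S$ in that direction. Its loss on $u\in\mathcal H|_S$ is
$$\ell(u,\psi)=\frac1n\sum_{i}\mathbf E\,\psi(|\widehat u_i-u_i|),$$
where $\widehat u_i$ is the prediction on the line through $u$ in direction $i$.

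A *predictor of order $n$* predicts a label from a test point and a multiset of $n-1$ labeled examples. Its *leave-one-out loss* is the supremum, over realizable samples of size $n$, of its average loss in predicting each example from the others. By exchangeability, this bounds its expected risk.

**Lemma 3 (From Priors to Predictors).** *Let $n\ge2$, and let $\Lambda$ be a family of losses with budgets $\beta_\psi$. Suppose that for every $S\in\mathcal X^n$ and every finitely supported prior with rational weights on $\mathcal H|_S\times\Lambda$, some rule satisfies $\mathbf E\,\ell(u,\psi)\le\mathbf E\,\beta_\psi$.*

*Then there is a randomized predictor of order $n$ whose leave-one-out loss is at most $\beta_\psi$ for every $\psi\in\Lambda$. There is also a deterministic one with the bounds $2\beta_\psi$. Both always predict within $\Delta$ of the true label.*

*Proof.* Fix $S$ and a finite set $F$ of pairs $(u,\psi)$. As the rule varies, the vectors $(\ell(u,\psi)-\beta_\psi)_{(u,\psi)\in F}$ form a bounded convex set. Suppose its closure misses the nonpositive orthant. A separating hyperplane then gives a prior whose average is bounded below by a positive number on this set. A rational approximation of that prior contradicts the hypothesis. So the infimum over rules of the largest coordinate is at most zero.

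The rules form a compact space under the product of weak topologies. Each $\ell(u,\psi)$ is lower semicontinuous in the rule, because $\psi$ is lower semicontinuous. Hence the infimum is attained. The finite intersection property then gives one rule that meets all budgets on all of $\mathcal H|_S$.

Project each prediction onto the closed convex hull of the labels on its line. This interval has length at most $\Delta$, and projecting increases no loss. Replacing each distribution by a median gives the deterministic version, by (3).

Finally, fix one ordering and one rule for each multiset of $n$ points. If the test point occurs among the training points, return its label. Otherwise its position and its line are determined, and we apply the rule. ∎

**Lemma 4 (Posterior Sampling).** *Let $S\in\mathcal X^n$, and let $u$ have a finitely supported law on $\mathcal H|_S$. Let $Y_i$ be a conditionally independent copy of $u_i$ given the other coordinates. Then*
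$$\frac1n\sum_i\mathbf E\,\psi(|Y_i-u_i|)\le\omega_\psi(n).$$

*Proof.* By continuity, we may assume that $u$ is uniform on a list $V$ in which all multiplicities are even. Choose a uniformly random perfect matching on each line of $V$. If $v$ lies on a line with $r$ entries in direction $i$, its edge has expected weight
$$\frac1{r-1}\sum_{v'}\psi(|v_i-v'_i|)\ge\frac1r\sum_{v'}\psi(|v_i-v_i'|),$$
where $v'$ ranges over the line. Averaging over $v$ and $i$ proves the claim. ∎

**Lemma 5 (High Probability, following [1]).** *For $k\le t<2k$, let $P_t$ be a deterministic predictor of order $t+1$. Suppose each has leave-one-out loss at most $\beta$ and always predicts within $\Delta$. Let $f_t$ be $P_t$ trained on the first $t$ examples, and let $f$ be the pointwise median of the $f_t$. Then, with probability at least $1-\delta$,*
$$\mathrm{er}_\psi(f)\le4\beta+8\,\psi(\Delta)\ln(1/\delta)/k.$$
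*Also, $\mathrm{er}_\psi(f)\le\psi(\Delta)$ always.*

*Proof.* The last claim is immediate. For the first, we may rescale so that $\psi(\Delta)=1$. Let $\xi_t\in[0,1]$ be the loss of $f_t$ on example $t+1$, and let $e_t=\mathrm{er}_\psi(f_t)$.

Condition on the multiset of the first $t+1$ examples and on all later examples. This determines $\xi_s$ for $s>t$, while $\xi_t$ has conditional mean at most $\beta$. Using $2^\xi\le1+\xi$ successively for $t=k,k+1,\dots$ gives $\mathbf E\,2^{\sum\xi_t}\le e^{k\beta}$.

Now condition on the first $t$ examples. The mean of $2^{-\xi_t}$ is at most $1-e_t/2\le \exp(-e_t/2)$. Thus $\mathbf E\big[2^{-\sum\xi_t}\exp(\tfrac12\sum e_t)\big]\le1$.

By Cauchy–Schwarz, $\mathbf E\exp(\frac14\sum e_t)\le e^{k\beta/2}$. Markov's inequality gives $\sum e_t\le2k\beta+4\ln(1/\delta)$ with probability at least $1-\delta$. Apply (3). ∎

### B.3 Putting It Together

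Lemma 4 verifies the hypothesis of Lemma 3 for $\Lambda=\{\psi\}$, with budget $\omega_\psi(t+1)$ at order $t+1$. Apply Lemma 5 with $k=\lfloor n/2\rfloor$. By Lemma 1 we may take $\beta=6\omega_\psi(n)$, which bounds $R_\psi(n,\delta)$. The randomized predictor of order $n+1$ bounds $\overline R_\psi(n)$. This proves Theorem 1. ∎

## C $\gamma$-Matching Dimension and Sample Complexity

If $\Delta\le2\gamma$, one example suffices for zero cut-off risk: predict the midpoint of the range of consistent labels. The next theorem covers all other classes.

**Theorem 2.** *If $\Delta>2\gamma$, $0<\varepsilon\le1/24$ and $0<\delta\le1/4$, then*
$$\mathcal M(\varepsilon,\delta,\gamma)=\Theta\Big(\mathbb D_{2\gamma}(\varepsilon)+\frac{\ln(1/\delta)}\varepsilon\Big),$$
*with universal constants. One side is infinite exactly when the other is.*

### C.1 Proof of the Lower Bound

For the $\gamma$-cut-off loss, $\omega_{\psi^-}=a_{2\gamma}$. Suppose $m$ examples suffice and $N\le\mathbb D_{2\gamma}(8\varepsilon)$. Lemma 2 gives $1/2-m/N\le1/4$, so $m\ge N/4$. Together with (4), this yields
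$$\mathcal M(\varepsilon,\delta,\gamma)\ge\max\Big\{\frac{\mathbb D_{2\gamma}(8\varepsilon)}4,\ \frac{\ln(1/\delta)}{8\varepsilon}\Big\}.\tag{5}$$

### C.2 Proof of the Upper Bound

**Lemma 6.** *The hypothesis of Lemma 3 holds for the $\gamma$-cut-off loss with budget $a_{2\gamma}(n)$.*

*Proof.* Write the prior as the uniform distribution on a list $V$. On each line, take a maximal matching of pairs at distance greater than $2\gamma$. The unmatched labels have diameter at most $2\gamma$. Predict the midpoint of their range, or anything if there are none. Only matched entries incur a loss, so the average loss is at most $\frac2{n|V|}\sum_i|E_i|\le a_{2\gamma}(n)$. ∎

**Lemma 7 (Boosting).** *Suppose a learner using $m\ge1$ examples has expected $\gamma$-cut-off risk at most $\rho\le1/3$ on every finitely supported realizable distribution. For $0<\theta\le\rho$, put*
$$T=\Big\lceil\frac{2\ln(1/\theta)}{\ln\big(1/(4\rho(1-\rho))\big)}\Big\rceil.$$
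*Then $a_{2\gamma}(N)\le8\theta$ for all $N\ge2mT^2\rho/\theta$.*

*Proof.* Let $\kappa_+=\frac1{2\rho}$, $\kappa_-=\frac1{2(1-\rho)}$ and $w_0=\frac{\theta}{T\rho}\le 1$. Each labeled point $z$ carries a potential $\phi(z)$, initially $\theta$. Define
$$g(z)=\big(\min\{1,\kappa_+\phi(z)\}-\kappa_-\phi(z)\big)\mathbf 1\{\phi(z)<1\},\qquad w(z)=\max\{w_0,g(z)\}.$$
Perform $T$ rounds of the following steps.

1. Read fresh examples, accepting $z$ with probability $w(z)$, until $m$ have been accepted.
2. Train the given learner on the accepted examples.
3. Wherever $\phi(z)<1$, replace it by $\min\{1,\kappa_+\phi(z)\}$ if the new hypothesis errs on $z$, and by $\kappa_-\phi(z)$ otherwise.

Output the median of the $T$ hypotheses. The expected number of examples read is at most $Tm/w_0=mT^2\rho/\theta$.

Condition on the earlier rounds. The accepted examples are i.i.d. from a realizable distribution with density proportional to $w$. Hence
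$$\mathbf E[g\,\mathbf 1\{\text{error}\}]\le\rho\,\mathbf E w\le\rho w_0+\rho(\kappa_+-\kappa_-)\,\mathbf E[\phi\,\mathbf 1\{\phi<1\}].$$
Where $\phi<1$, the new potential is $\kappa_-\phi+g\,\mathbf 1\{\text{error}\}$. Since $\kappa_-+\rho(\kappa_+-\kappa_-)=1$, the mean potential grows by at most $\rho w_0$ per round. Its final value is at most $2\theta$.

If the median errs on $z$, at least $T/2$ hypotheses do. A final potential below $1$ would then be at least $\theta(\kappa_+\kappa_-)^{T/2}\ge1$, which is impossible. So $\phi(z)=1$, and the expected risk is at most $2\theta$. The first part of Lemma 2 finishes the proof. ∎

Combine Lemmas 3, 5 and 6, with $k=\max\{\mathbb D_{2\gamma}(\varepsilon/16),\lceil16\ln(1/\delta)/\varepsilon\rceil\}$ and $\beta=\varepsilon/8$. This gives $\mathcal M(\varepsilon,\delta,\gamma)\le2k$.

Suppose $\mathbb D_{2\gamma}(8\varepsilon)$ is finite, since otherwise both sides of the theorem are infinite by (5). Lemmas 3 and 6 give a learner with $m=\mathbb D_{2\gamma}(8\varepsilon)+1$ examples and expected risk at most $\rho=8\varepsilon$. Apply Lemma 7 with $\theta=\varepsilon/256$. Here $\rho/\theta=2048$, and $T$ is bounded uniformly over $\rho\in(0,1/3]$. Therefore
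$$\mathbb D_{2\gamma}(8\varepsilon)\le\mathbb D_{2\gamma}(\varepsilon)\le\mathbb D_{2\gamma}(\varepsilon/16)\le C\big(\mathbb D_{2\gamma}(8\varepsilon)+1\big).$$
With (5), this proves Theorem 2. ∎

## D $\gamma$-OIG Dimension and Rates

We recall the definition from [4]. An orientation of a finite set $U\subseteq\mathcal H|_S$ selects one member of each line of $U$. The $\gamma$-out-degree of $u$ counts the directions in which the selected member is more than $\gamma$ away from $u$. The dimension $\mathbb D^{\rm OIG}_\gamma$ is the supremum of the $n$ for which some $S\in\mathcal X^n$ and some $U$ force an out-degree above $n/3$ in every orientation.

Put $d_\gamma=\mathbb D^{\rm OIG}_\gamma+1$ and $\Phi(z)=\min\{1,z\ln^2(e+1/z)\}$, with $\Phi(\infty)=1$.

**Theorem 3.** *For $\psi(t)=t^q$, $n\ge2$ and $0<\delta\le1/4$,*
$$R_\psi(n,\delta)\le C\int_0^1\Phi\Big(\frac{d_{\gamma/2}}n\Big)\,q\gamma^{q-1}\,d\gamma+C\,\frac{\ln(1/\delta)}n.$$
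*Suppose $\mathbb D^{\rm OIG}_\gamma=\Theta(\gamma^{-p})$ as $\gamma\to0$, with $p>0$, and fix $q$ and $\delta$. If $q<p$, then $R_\psi(n,\delta)=\Theta(n^{-q/p})$. If $q\ge p$, it lies between $\Omega(1/n)$ and $O(\log^3n/n)$.*

The function $\Phi$ is nondecreasing, so for $q=1$, splitting the integral at any one scale recovers (2).

*Proof.* We first show that $a_{2\gamma}(n)\le C\Phi(d_\gamma/n)$. We may assume $d_\gamma<\infty$. At order $d_\gamma+1$, orientations verify the hypothesis of Lemma 3 for the $\gamma$-cut-off loss with budget $1/3$. So Lemma 7 applies with $m=d_\gamma$ and $\rho=1/3$.

Put $z=d_\gamma/n$ and $\theta=216\,z\ln^2(e+1/z)$. If $\theta>1/3$, use $a_{2\gamma}(n)\le1$. Otherwise $T\le18\ln(e+1/z)$, so $2mT^2\rho/\theta\le n$ and $a_{2\gamma}(n)\le8\theta$.

Integrating over the edge lengths of any matching system gives $\omega_\psi(n)\le\int_0^1a_\gamma(n)\,q\gamma^{q-1}d\gamma$. Theorem 1 now yields the displayed bound.

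For the rates, substitute $\gamma=n^{-1/p}s$. When $q<p$, the resulting integral converges on $(0,\infty)$, giving $O(n^{-q/p})$. When $q\ge p$, the original integral is
$$O\Big(n^{-q/p}+\frac{\ln^2n}{n}\int_{n^{-1/p}}^1\gamma^{q-p-1}d\gamma\Big)=O\Big(\frac{\ln^3n}n\Big).$$

For the lower bound, suppose $2\le n\le\mathbb D^{\rm OIG}_\gamma$, and take a witness $U$ of dimension $N\ge n$. Lemmas 3 and 6 give a deterministic rule that is more than $\gamma/2$ away from each vector in at most $2Na_\gamma(N)$ coordinates. Orient each line of $U$ towards a member nearest to the prediction. All $\gamma$-out-degrees are then at most $2Na_\gamma(N)$. Hence $a_\gamma(n)\ge a_\gamma(N)>1/6$, and $\omega_\psi(n)\ge\gamma^q/6$.

Choose $\gamma$ to be a sufficiently small multiple of $n^{-1/p}$ and apply Theorem 1. This also shows $\Delta>0$, so (4) gives the bound $\Omega(1/n)$. ∎

## E Loss-Oblivious Realizable Regression

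**Theorem 4.**

1. *There is a class on a countable domain with the following property. For every $n\ge2$ and every learner, some concave loss $\psi$ has $\overline R_\psi(n)\le3/n$, while the learner's worst-case expected $\psi$-risk is at least $c\,(\log^*n)/n$.*
2. *Every class has a deterministic loss-oblivious learner with the following guarantee. For all $n\ge2$, $\delta\in(0,1)$, losses $\psi$ and realizable distributions, with probability at least $1-\delta$,*
$$\mathrm{er}_\psi\le C\big(K_\psi\,\omega_\psi(n)+\psi(\Delta)\tau\big).$$
*Here $K_\psi=1$ for power and cut-off losses, and $K_\psi=\log^*n$ for all other losses.*

By Theorem 1, this learner attains the minimax rate for every power loss. Its cut-off risk at scale $\gamma$ is at most a constant times the optimum at scale $\gamma/2$. Integrating over $\delta$ and using $\psi(\Delta)\le n\omega_\psi(n)$ shows that its expected risk is at most $C(\log^*n)\,\overline R_\psi(n)$ for every concave loss. This matches the first part.

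### E.1 Proof of the Lower Bound

**The class.** Build an infinite tree whose nodes are numbered $1,2,\dots$ in breadth-first order. Node $v$ owns a block $X_v$ of $m_v=2^{v^2}$ points, and has one child for each pattern $\pi\in\{0,1\}^{X_v}$. Put $\gamma_v=m_v^{-2}$. Note that
$$\sum_{v<w}\frac{m_v}{m_w}\le\sum_{w\ge2}2^{2-2w}=\frac13.\tag{6}$$
The domain consists of the blocks and one extra point, whose label is always $0$.

There is one hypothesis $h_b$ for each assignment $b$ of bits to the points of the blocks. For $x\in X_v$, let
$$h_b(x)=2\gamma_v\,b(x)+\gamma_{v+1}\,\mathrm{code}_x(b).$$
Here $\mathrm{code}_x(b)\in[0,1]$ records, as ternary digits $0$ and $2$, all bits of $b$ in the subtrees rooted at those children $\pi$ of $v$ with $\pi(x)\ne b(x)$. Thus the label of $x$ reveals $b(x)$ and exactly these further bits.

For an infinite path $P$ from the root, define the concave loss
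$$\psi_P=\sum_{v\in P}\varphi_v,\qquad\varphi_v(t)=\frac1{m_v}\min\Big\{1,\frac t{\gamma_v}\Big\}.$$
By choosing a child at each of its nodes, $P$ prescribes a bit for every point in their blocks.

**A learner that knows $P$.** Predict $0$ at the extra point, and repeat the label of any point already seen. At an unseen $x\in X_w$, predict $2\gamma_w\widehat b$. The bit $\widehat b$ is the true bit if a training label reveals it. Otherwise it is the bit prescribed by $P$ when $w\in P$, and $0$ when $w\notin P$. The error is at most $3\gamma_w$, and it is at most $\gamma_{w+1}$ if $\widehat b$ is correct.

Consider the sum of the leave-one-out losses over any realizable sample. Each domain point contributes at most once, because repeated points are predicted exactly. Split the contributions of $\varphi_v$ at points of $X_w$ into three groups.

- Terms with $v\ne w$ total at most $\sum_{v>w}m_w/m_v+3\sum_{v<w}m_v/m_w\le4/3$, by (6).
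- Terms with $v=w$ and a correct bit total at most $\sum_w\gamma_{w+1}/\gamma_w\le1/3$.
- Terms with $v=w\in P$ and a wrong bit total at most $1$.

To verify the last bound, consider the first node of $P$ whose block contains a sample point where $b$ disagrees with $P$. If there is no such node, no bit on $P$ is wrong. Otherwise the bits at earlier nodes are predicted correctly, and that sample point reveals all bits at later nodes. So only one block has wrong bits, and it contributes at most $m_w\cdot m_w^{-1}=1$.

The total is below $3$, so $\overline R_{\psi_P}(n)\le3/(n+1)$ for every $P$.

**An arbitrary learner.** Let $N_r$ be the number of nodes of depth less than $r$. Then $N_1=1$ and $N_{r+1}\le1+N_r2^{2^{N_r^2}}$. Hence there is an $r\ge c\log^*n$ such that the blocks of these $N_r$ nodes contain at most $2n$ points in all.

Give each of these points mass $1/(2n)$, and put the remaining mass on the extra point. Choose their bits independently and uniformly, and set all other bits to zero. Let $P(b)$ be the path that moves from each node $v$ to its child $b|_{X_v}$.

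Fix $v$ of depth less than $r$ and $x\in X_v$. The event $v\in P(b)$ depends only on the bits of the proper ancestors of $v$. On this event no other label records $b(x)$, because at each ancestor the child leading to $v$ agrees with $b$. Flipping $b(x)$ therefore preserves the event and changes only the label at $x$. That label changes by at least $\gamma_v$.

The sample misses $x$ with probability at least $1/2$. In that case the learner cannot distinguish the two targets, and its two $\varphi_v$-losses at $x$ sum to at least $1/m_v$. Consequently,
$$\mathbf E\,\mathrm{er}_{\psi_{P(b)}}\ge\sum_{v\le N_r}\Pr[v\in P(b)]\cdot m_v\cdot\frac1{2n}\cdot\frac12\cdot\frac1{2m_v}=\frac r{8n}.$$
Some fixed $b$ attains this bound. Take $\psi=\psi_{P(b)}$. ∎

### E.2 Proof of the Upper Bound

Fix $n\ge2$. If $\omega_\psi(n)=0$, then $\psi(\Delta)=0$, and predictions within $\Delta$ cost nothing. By homogeneity it suffices to apply Lemma 3 to
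$$\Lambda=\{\psi:\omega_\psi(n)=1\}.$$
By Lemma 1, every $\psi\in\Lambda$ is at most $n$ on $[0,\Delta]$.

Fix $S\in\mathcal X^n$ and a finitely supported prior on pairs $(u,\psi)$. Put $k=\lfloor n/2\rfloor$. To predict coordinate $i$, use the following rule.

1. Draw $t$ uniformly from $\{k,\dots,2k-1\}$.
2. Draw a uniformly random $t$-element subset $J$ of $[n]\setminus\{i\}$.
3. Predict the lower median of the conditional law $\nu$ of $u_i$ given $u_J$. Predict arbitrarily if the observed $u_J$ has prior probability zero.

On the support of the prior, all errors are at most $\Delta$. Below, $\ell$ denotes the loss of this rule, and $\mathrm{Ent}$ denotes entropy in nats.

#### E.2.1 Side Information

**Lemma 8.** *Let $Q$ be any function of $(u,\psi)$. For each value $y$ of $Q$, let $\varphi_y$ be a loss bounded by $B$. Then*
$$\mathbf E\,\ell(u,\varphi_Q)\le12\,\mathbf E\,\omega_{\varphi_Q}(n)+24\,B\,\mathrm{Ent}(Q)/n.\tag{7}$$
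*In particular, for any event $A$ determined by $(u,\psi)$ and any loss $\varphi\le B$,*
$$\mathbf E[\mathbf 1_A\,\ell(u,\varphi)]\le12\,\omega_\varphi(n)\Pr[A]+24B/n.\tag{8}$$

*Proof.* Let $\nu_Q$ be the law of $u_i$ given $(u_J,Q)$. Call a prediction *bad* if $\nu_Q$ and $\nu$ are more than $1/4$ apart in total variation. For fixed $i$ and $J$, Pinsker's and Markov's inequalities bound the probability of this event by $8\,I(Q;u_i\mid u_J)$.

A uniform $i$ together with the set $J$ can be generated from a uniform permutation $\sigma$, by setting $J=\sigma([t])$ and $i=\sigma(t+1)$. For fixed $\sigma$, the chain rule bounds the sum over $t$ of these mutual informations by $\mathrm{Ent}(Q)$. So the prediction is bad with probability at most $8\,\mathrm{Ent}(Q)/k\le24\,\mathrm{Ent}(Q)/n$. This accounts for the second term of (7).

If the prediction $\widehat u_i$ is not bad, then $\nu_Q$ gives mass at least $1/4$ to each of $[0,\widehat u_i]$ and $[\widehat u_i,1]$. Therefore
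$$\varphi_Q(|\widehat u_i-u_i|)\le4\,\mathbf E_{Y\sim\nu_Q}\,\varphi_Q(|Y-u_i|).$$
Condition on $Q$ and on the set $J\cup\{i\}$, within which $i$ is uniform. By Lemmas 4 and 1, the right side has conditional mean at most $4\omega_{\varphi_Q}(t+1)\le12\,\omega_{\varphi_Q}(n)$. This proves (7).

For (8), take $Q=\mathbf 1_A$, $\varphi_1=\varphi$ and $\varphi_0=0$. ∎

We now bound $\mathbf E\,\ell(u,\psi)$ by treating three types of losses separately. Put $L=\lceil\log_2n\rceil$ and $\lambda_j=n2^{-j}$ for $j\in[L]$, so that $\lambda_L\le1$.

#### E.2.2 Cut-Off Losses

Multiples of cut-off losses with height at most $\lambda_L$ contribute at most $1$. Let $A_j$ be the event that $\psi$ is such a multiple with height in $(\lambda_j,2\lambda_j]$. Among these losses in the support of the prior, choose $\psi^*$ with the smallest threshold. On $A_j$ we have $\psi\le2\psi^*\le4\lambda_j$. By (8), this type contributes at most
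$$1+\sum_j\big(24\Pr[A_j]+96\cdot2^{-j}\big)=O(1).$$

#### E.2.3 Power Losses

Suppose the support contains multiples of power losses, and let $\Psi$ be their pointwise maximum. The function $f(x)=\ln\Psi(e^x)$ is increasing, convex and piecewise linear. We work on the compact interval where $x\le\ln\Delta$ and $f(x)\ge0$. There $f\le\ln n$.

Define the *sag* of a convex function on an interval as the largest vertical distance between its chord and its graph. Subtracting an affine function preserves the sag. A monotone convex function with sag $1$ varies by at least $1$ over the interval.

Starting from the right, cut our interval into consecutive pieces $I_0,I_1,\dots$ on which $f$ has sag exactly $1$. The last piece may have smaller sag. There are finitely many pieces, and $f\le\ln n-i$ on $I_i$.

On $I_i$, the supporting line parallel to the chord is within $1$ of $f$. This line is bounded above by the maximum of the linear pieces of $f$ at its point of contact, and there are at most two such pieces. Hence there are $\psi',\psi''$ in the support such that the loss
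$$\varphi^{(i)}=\min\{e(\psi'+\psi''),\ ne^{-i}\}$$
satisfies $\varphi^{(i)}(e^x)\ge\Psi(e^x)$ for $x\in I_i$. Its profile at $n$ is at most $2e$.

For $\psi$ of the present type, the function $f(x)-\ln\psi(e^x)$ is nonnegative and convex. Let $I_{i(\psi)}$ contain a minimizer. The function is monotone on each side of this piece, so it is at least $|i-i(\psi)|-1$ on $I_i$. It follows that
$$\psi\le1+\sum_ie^{1-|i-i(\psi)|}\varphi^{(i)}\quad\text{on }[0,\Delta].$$
Let $A'_j$ be the event that $\psi$ has this type and $i(\psi)=j$. By (8), this type contributes at most
$$1+\sum_{i,j}e^{1-|i-j|}\big(24e\Pr[A'_j]+24e^{-i}\big)=O(1).$$

#### E.2.4 General Losses

Let $A$ be the event that $\psi$ has neither of the previous types, and let $p=\Pr[A]$. Define the *levels* $\psi_j=\lambda_j\mathbf 1\{\psi>\lambda_j\}$, which are themselves losses. Summing geometric series gives
$$\psi\le1+\sum_{j=1}^L\psi_j\ \text{ on }[0,\Delta],\qquad\sum_{j=1}^L\psi_j\le2\psi.$$
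For fixed $j$, the levels $\psi_j$ of any two losses are pointwise comparable. Apply (8) to the largest of them in the support. This shows that any single level contributes at most $36$, which we use for $j\le7$.

Now consider a block of levels $G=\{r+1,\dots,r+s\}$ with $r\ge7$ and $s\le2^{r-7}$. Put
$$W=\sum_{j\in G}\mathbf E[\mathbf 1_A\,\ell(u,\psi_j)].$$
We claim that
$$W\le99p+96\cdot2^{-r}.\tag{9}$$

On $A$, let $Q=(Q_j)_{j\in G}$ with $Q_j=\lfloor s\,\ell(u,\psi_j)\rfloor$. Off $A$, let $Q=\bot$. We can encode $Q$ with one bit for $\mathbf 1_A$, followed on $A$ by each $Q_j$ in unary, using $Q_j+1$ bits. Therefore
$$\mathrm{Ent}(Q)\le1+s(p+W).$$
Define $\varphi_\bot=0$ and $\varphi_y=\mathbf E\big[\sum_{j\in G}\psi_j\mid Q=y\big]$ for $y\ne\bot$. These losses are bounded by $n2^{-r}$. Subadditivity gives $\mathbf E\,\omega_{\varphi_Q}(n)\le2p$.

Given $Q\ne\bot$, let $(u',\psi')$ be a conditionally independent copy of $(u,\psi)$. By comparability and symmetry, $\psi_j'\ge\psi_j$ with conditional probability at least $1/2$. On that event, $\ell(u,\psi_j')\ge\ell(u,\psi_j)\ge Q_j/s$. Since $\ell$ is linear in the loss,
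$$\mathbf E\,\ell(u,\varphi_Q)=\sum_{j\in G}\mathbf E[\mathbf 1_A\,\ell(u,\psi'_j)]\ge\sum_{j\in G}\frac{\mathbf E[\mathbf 1_AQ_j]}{2s}\ge\frac{W-p}2.$$
Apply (7), noting that $24s2^{-r}\le1/4$. This gives
$$\frac{W-p}2\le24p+24\cdot2^{-r}+\frac{p+W}4,$$
which is (9).

Starting from $r=7$ and iterating $r\mapsto r+2^{r-7}$ covers the remaining levels with $O(\log^*n)$ blocks. The terms $96\cdot2^{-r}$ have a bounded sum. So this type contributes $O(1+p\log^*n)$.

### E.3 Putting It Together

For every prior, the rule satisfies
$$\mathbf E\,\ell(u,\psi)\le C\big(1+\Pr[A]\log^*n\big).$$
The hypothesis of Lemma 3 therefore holds, with budget $C$ for the first two types and $C(1+\log^*n)$ for the third. For each order $n\ge2$, we obtain one deterministic predictor whose leave-one-out loss is $O(K_\psi\,\omega_\psi(n))$ for every loss $\psi$.

Given $n$ examples, aggregate these predictors as in Lemma 5, with $k=\lfloor n/2\rfloor$. The resulting learner depends on neither $\psi$ nor $\delta$. Lemmas 1 and 5 give the bound in Theorem 4. ∎
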